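\documentclass[letterpaper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\sloppy
\title{A Competitive Analysis for Hashed Transactional Memory Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study contention management when the $s$ shared resources are the entries of
a lock table, onto which memory addresses are mapped by a fully random hash
function. A workload is a batch of at most $s^{\nu}$ transactions, for a constant
$\nu$, whose address sets are fixed before the hash function is drawn. The
benchmark is the optimal schedule under the same hash function. Suppose that
writes form an $\Omega(s^{-b})$ fraction of the accesses of every writing
transaction. We give a randomized greedy algorithm which never sees the conflict
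graph and is $O(s^{\theta}\log^6 s)$-competitive with high probability, for an
explicit exponent $\theta=\theta(\nu,b)$. For all rational $\nu>0$ and
$b\in[0,1]$, no polynomial time algorithm has a smaller exponent, unless
{\sf NP$\subseteq$BPP}. Balanced workloads have $\theta=\min\{\nu,1/3\}$, so the
known $\sqrt{s}$ barrier does not survive hashing. Even with no balance at all
the ratio is sublinear in $s$: the exponent is $2/3$ for $s$ transactions and
$11/13$ for $s^2$ transactions.
\end{abstract}

\section{Introduction}

Transactional memory lets the threads of a multi-core program run blocks of reads
and writes speculatively. When two such transactions use a common resource and one
of them writes it, a \emph{contention manager} chooses which one aborts and tries
again. Its quality is measured by the \emph{competitive ratio}: the time it takes
to commit a batch of transactions, divided by the time an optimal scheduler needs.

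With $s$ resources the classical bound on this ratio is $O(s)$ \cite{AEST}. Sharma
and Busch \cite{SB} refined it through the \emph{balancing ratio} $\beta$, the
smallest fraction of writes among the accesses of a writing transaction. For
transactions of similar durations they obtained the ratio $O(\sqrt{s/\beta})$.
This is $O(\sqrt s)$ on \emph{balanced} workloads, where $\beta=\Theta(1)$, and
they showed by a reduction from graph coloring that the exponent $1/2$ is hard to
improve. For unrestricted workloads the exponent $1$ is equally hard to improve:
give each vertex one resource, which it writes and its neighbors read.

In these reductions the adversary decides which resources each transaction uses.
A program, however, chooses addresses. Word-based systems such as TL2 \cite{TL2}
and TinySTM \cite{Tiny} hash the addresses into a table of locks and detect
conflicts on the table entries. Bounds in terms of $s$ are especially relevant to
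such systems, since $s$ is then the size of the table and not of the memory. We
therefore ask: \emph{what competitive ratio is achievable when the adversary
chooses the addresses and a random hash function chooses the resources?}

Hashing only adds conflicts, so it never shortens the optimal schedule. But these
false conflicts bind every contention manager of the system, including an optimal
one. The question is how much a perfect manager can still gain over a simple one.

\subsection{Contributions}

We answer the question for fully random hashing and polynomially many transactions
with fixed address sets. Let there be $n\le s^\nu$ transactions and let
$\beta=\Omega(s^{-b})$, for constants $\nu>0$ and $0\le b\le1$. With $j$ ranging
over the integers, define
\begin{equation}\label{eq:theta}
\theta(\nu,b)=\min\left\{\frac{1+2b}{3},\ \
\inf_{j\ge0}\frac{\nu+j^2}{j^2+j+1},\ \
\inf_{j\ge0}\frac{\nu+j^2+b(j^2-j)}{2j^2+1}\right\}.
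\end{equation}

Our algorithm, {\sf Write-Grouped}, is $O(s^{\theta}\log^6s)$-competitive with
high probability against the optimum for the same hash function
(Theorem~\ref{thm:upper}). Durations are arbitrary, and a transaction needs to
know only its own duration and number of writes. For $b=1$ no assumption on
$\beta$ is needed. Conversely, for rational $\nu$ and $b$, no polynomial time
algorithm achieves ratio $s^{\theta-\epsilon}$ unless {\sf NP$\subseteq$BPP}, even
if durations are equal and it is given all address sets and the hash function
(Theorem~\ref{thm:lower}).

The exponent $\theta$ is always strictly below the exponent $(1+b)/2$ of
$\sqrt{s/\beta}$. Some values are listed here.
\begin{center}
\begin{tabular}{l|l|c|c}
Workloads & Transactions & Exponent in \cite{SB} & With hashing\\ \hline
balanced & $s^\nu$, $\nu\ge1/2$ & $1/2$ & $1/3$\\
$\beta=\Omega(s^{-1/4})$ & $s^\nu$, $\nu\ge1$ & $5/8$ & $1/2$\\
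unrestricted & $s$ & $1$ & $2/3$\\
unrestricted & $s^2$ & $1$ & $11/13$\\
unrestricted & $s^3$ & $1$ & $28/31$\\
unrestricted & $s^\nu$, $\nu\to\infty$ & $1$ & $1-(1+o(1))/(4\nu)$
\end{tabular}
\end{center}

The first term of \eqref{eq:theta} comes from the birthday paradox among writes.
The remaining terms come from a transaction whose writes collide with $j$ of
\emph{its own} reads. Such a collision is not a conflict, but it gives the
transaction exclusive use of $j$ addresses that it only meant to read. If these
addresses are popular, few such transactions can run together. Thus a read pattern
dense enough to slow down a greedy manager also slows down the optimum, and each
$j$ gives a separate bound. To show that there is no further effect, we construct
workloads that encode graph coloring and keep a short schedule after hashing.
Their read sets are defined by distances in an integer grid.

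\subsection{Related Work}

Guerraoui {\it et al.}~\cite{GHP} began the competitive analysis of contention
managers with an $O(s^2)$ bound. Attiya {\it et al.}~\cite{AEST} reduced it to
$O(s)$ and proved an $\Omega(s)$ lower bound for non-clairvoyant managers, against
an adversary that controls the resource requests. Schneider and Wattenhofer
\cite{SW} resolve conflicts by random priorities, an idea familiar from Luby's
algorithm \cite{Luby}. The closest work is \cite{SB}. It proves the ratio
$O(\ell\sqrt{s/\beta})$ when the conflict graph is known and
$O(\ell\sqrt{s/\beta}\log n)$ when it is not, where $\ell$ is the number of scales
of durations. Our algorithm is a small modification of their second one; the new
parts are the analysis and the matching hardness. A square root of $s$ also
governs the stable arrival rates of Busch {\it et al.}~\cite{BCKP}.

Zilles and Rajwar \cite{ZR} measured false conflicts in hashed tables and
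explained them by the birthday paradox, using a model in which transactions occupy
random entries. Lemma~\ref{lem:heavy} rests on the same observation. Coloring has
also been studied for random intersection graphs, where every vertex draws its set
independently \cite{BTU}. In our model the overlaps between transactions are
adversarial, in the spirit of smoothed analysis \cite{ST}. We know of no earlier
competitive analysis of this model.

Our hard workloads use the strict convexity of spheres, following Behrend
\cite{Beh}. Ruzsa and Szemer\'edi \cite{RS} turned Behrend's sets into dense graphs
made of large induced matchings. Alon {\it et al.}~\cite{AMS} obtained nearly
complete graphs of this kind from distances in a grid, and applied them to
scheduling on a shared channel. Lemma~\ref{lem:sphere} is a variant of their
midpoint argument.

\paragraph{Outline of Paper.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} contains the
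algorithm and its analysis, and Section~\ref{sec:hard} the hardness result.
Section~\ref{sec:concl} lists open questions. One probabilistic estimate is proved
in the appendix.

\section{Model and Definitions}\label{sec:model}

A \emph{workload} $\cT$ consists of $n$ transactions, one per thread, all issued at
time $0$. Transaction $T$ has a positive integer duration $\tau_T$, a finite set
$W(T)$ of addresses that it writes, and a disjoint finite set $R(T)$ of addresses
that it only reads. These data do not change when $T$ restarts. We call $T$
\emph{writing} if $W(T)\neq\emptyset$, and \emph{read-only} otherwise. After $\cT$
is fixed, a function $h$ maps every address independently and uniformly to one of
$s$ \emph{resources}.

\begin{definition}[Conflict Graphs]
Distinct transactions \emph{conflict} if they can be named $T,U$ so that
$h(W(T))$ meets $h(W(U)\cup R(U))$. The graph of conflicts is $G_h$. Its subgraph
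$G_0$ is defined in the same way with $h$ replaced by the identity.
\end{definition}

Time is discrete and synchronous, and aborts take no time. A transaction $T$
commits after $\tau_T$ consecutive steps without an abort. The committing
executions of conflicting transactions may not overlap.

\begin{definition}[Competitive Ratio]
The \emph{makespan} of a schedule is the time of its last commit, and $\opt_h$ is
the least makespan possible under $h$. The \emph{competitive ratio} of a run is its
makespan divided by $\opt_h$.
\end{definition}

\begin{definition}[$(\nu,b)$-Workloads]
Fix constants $\nu>0$, $b\in[0,1]$ and $\beta_0\in(0,1]$. A
\emph{$(\nu,b)$-workload} has $n\le s^\nu$, and each of its writing transactions
satisfies $|W(T)|\ge\beta_0s^{-b}(|W(T)|+|R(T)|)$. For $b=1$ we drop the second
requirement. The case $b=0$ is that of \emph{balanced} workloads.
\end{definition}

We will use another description of $\theta$. For $r=s^x$, put
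$\omega=\max\{1,s^{-b}r\}$ and $p=\omega r/s$. Roughly, a writing transaction with
$r$ reads needs $\omega$ writes, and these collide with one of its reads with
probability $p$. Taking logarithms shows that $\theta$ is the largest $x$ for which
\begin{align}
r\omega^2&\le s,\label{eq:birthday}\\
r\,(rp^j/\omega)^j&\le s^\nu\qquad\text{for all } j\ge0.\label{eq:self}
\end{align}
The two sequences in \eqref{eq:theta} tend to $1$ and $(1+b)/2$, which are at least
$(1+2b)/3$. Hence the overall minimum is attained, and at $x=\theta$ one of the
inequalities \eqref{eq:birthday}, \eqref{eq:self} is an equality. Taking $j=0$
gives $\theta\le\nu$, and taking $j\ge\nu$ gives $\theta<1$. Also
$\theta\ge\min\{\nu,1/3\}$, because at that value of $x$ we have $\omega\le r$,
$p\le1$, and $rp^j/\omega\le r^2/s\le1$ for $j\ge1$. \emph{From now on
$r,\omega,p$ denote the values at $x=\theta$.}

We assume that $s$ is large and write $L=\ln s$. \emph{With high probability}
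(w.h.p.) means with probability at least $1-s^{-c}$, for any prescribed constant
$c$. Hidden constants may depend on $\nu,b,\beta_0,c$, so we may intersect
polynomially many such events. We write $\chi$ and $\alpha$ for the chromatic and
independence numbers.

We use two forms of the Chernoff bound. First, a sum of independent variables in
$[0,m]$ with mean at most $\mu$ is $O(\mu+mL)$ w.h.p. Second, throw balls
independently into bins, and consider $0/1$ variables that are non-decreasing
functions of disjoint sets of the indicators ``ball $a$ is in bin $y$''. They are
negatively associated, so if their sum has mean $\mu$, it is below $\mu/2$ with
probability at most $e^{-\mu/8}$ \cite{DR}.

\section{Write-Grouped Algorithm}\label{sec:alg}

Algorithm~\ref{alg} arranges the transactions in groups and subgroups as in
\cite{SB}, except that subgroups are determined by the number of writes. For powers
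of two $\tau$ and $w$, subgroup $A_\tau^w$ contains the transactions with
$\tau\le\tau_T<2\tau$ and $w\le|W(T)|<2w$. Subgroups are ordered lexicographically
by $(\tau,w)$, and the read-only transactions come last. A \emph{round} of
$A_\tau^w$ is the interval between two consecutive multiples of $2\tau$. The
algorithm is greedy: an aborted transaction restarts at once.

\begin{algorithm}[t]
\small
\KwIn{A workload in which each $T$ knows $\tau_T$ and $|W(T)|$}
\KwOut{A greedy schedule}
Put each writing transaction in its subgroup $A_\tau^w$\;
\ForEach{time step}{
Each pending writing transaction whose round starts now draws a fresh uniform
\emph{rank} in $[0,1]$\;
Run all pending transactions\;
\textbf{On conflict} between different subgroups, or with a read-only transaction:
the one later in the order aborts\;
\textbf{On conflict} within a subgroup: the one of larger rank aborts\;
}
\caption{{\sf Write-Grouped}}\label{alg}
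\end{algorithm}

Call the first subgroup with pending transactions \emph{current}. Suppose that $X$
is current at the start of one of its rounds. A member of $X$ whose rank is smaller
than those of its pending neighbors in $X$ loses no conflict in this round, so it
commits. In particular, every such round commits some transaction. Allowing for one
incomplete round at the beginning,
\begin{equation}\label{eq:serial}
X\text{ is current for at most }\ 4\sum_{T\in X}\tau_T\ \text{ steps.}
\end{equation}

\subsection{Analysis of Write-Grouped Algorithm}

If $\theta=\nu$, then $n\le r$, and \eqref{eq:serial} already gives the ratio
$4r+1$. We therefore assume in the following lemmas that $\theta<\nu$, which
implies $r\ge s^{1/3}$.

Several times we will select, independently of $h$, sets $W'(T)\subseteq W(T)$ of a
common size $w\le\sqrt s$. The probability that $\kappa+1$ addresses of $W'(T)$
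share a resource is at most $s(w/s)^{\kappa+1}\le s^{(1-\kappa)/2}$. So for a
suitable constant $\kappa$, w.h.p.
\begin{equation}\label{eq:spread}
|h(W'(T))|\ge w/\kappa\quad\text{for all selected sets.}
\end{equation}
Call $A_\tau^w$ \emph{heavy} if $w\ge\frac{\beta_0}{2}\sqrt{s/r}$, and \emph{light}
otherwise. We first show that heavy subgroups offer little parallelism to any
scheduler.

\begin{lemma}\label{lem:heavy}
If $Y$ is the union of the heavy subgroups, then $\alpha(G_h[Y])=O(rL)$ w.h.p.
\end{lemma}

\begin{proof}
Select sets $W'(T)$ of size $w=\lceil\frac{\beta_0}{2}\sqrt{s/r}\,\rceil$. Consider
$k\ge2$ members of $Y$ that are independent in $G_0$. Their selected sets are
disjoint, and we reveal their images one after another. If the first $i$ images are
disjoint and satisfy \eqref{eq:spread}, the next one avoids them with probability
at most $\exp(-iw^2/(\kappa s))$. So the probability that \eqref{eq:spread} holds
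and the $k$ transactions are independent in $G_h$ is $\exp(-\Omega(k^2/r))$. There
are at most $s^{\nu k}$ choices of the transactions, and it suffices to take
$k=\lceil CrL\rceil$ for a large constant $C$. \qed
\end{proof}

For light subgroups we use the collisions of a transaction with itself. In the next
lemma, $|Y|\lambda/N$ is the average number of readers of an address.

\begin{lemma}\label{lem:self}
Suppose that \eqref{eq:self} is an equality for some $j\ge1$. Let $w,\lambda$ be
integers with $\beta_0\omega/2\le w\le\sqrt s$ and $r\le\lambda\le s/w$. Let $Y$ be
a nonempty set of transactions, each having at least $w$ writes and a set
$R'(T)\subseteq R(T)$ of size $\lambda$. Suppose that the sets $R'(T)$ lie in a set
of $N$ addresses, and that all these choices are independent of $h$. Then w.h.p.
\[
\min\Bigl\{s^\nu,\ w|Y|\lambda\max\Bigl\{\frac1N,\frac ws\Bigr\}\Bigr\}
=O\bigl(rL\,\chi(G_h[Y])\bigr).
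\]
\end{lemma}

\begin{proof}
Put $\chi=\chi(G_h[Y])$, $q=w\lambda/s$, $y=\min\{1,wN/s\}$ and $\Delta=|Y|q/y$.
Then $q\le y\le1$, and the quantity to be bounded is $D=\min\{s^\nu,w\Delta\}$.
Equality in \eqref{eq:self} gives $p^j/\omega=(s^\nu/r)^{1/j}/r\ge1/r$. Hence
\begin{equation}\label{eq:q}
q^j/w=w^{j-1}(\lambda/s)^j=\Omega(p^j/\omega)=\Omega(1/r).
\end{equation}
We will prove that w.h.p.
\begin{equation}\label{eq:goal}
\chi=\Omega\bigl((\Delta q^j)^{j/(j+1)}/L\bigr).
\end{equation}
This suffices. Indeed, $\Delta q^j=\Omega(Dp^j/\omega)$ by \eqref{eq:q}, while
$(p^j/\omega)^{j/(j+1)}=s^{\nu/(j+1)}/r\ge D^{1/(j+1)}/r$, so \eqref{eq:goal} yields
$\chi=\Omega(D/(rL))$.

If $\Delta q^j\le1$, then \eqref{eq:goal} is trivial. Otherwise, as
$\Delta\le|Y|$, it is also enough to show $\chi=\Omega(|Y|q^j/L)$. Let
$m=\lceil CL/q^j\rceil$ for a large constant $C$. If $|Y|\le2m\,\chi(G_0[Y])$ we are
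therefore done, so assume the contrary. Select sets $W'(T)$ of size $w$, and call
$T$ \emph{tangled} if at least $j$ addresses of $R'(T)$ are mapped into $h(W'(T))$.

\smallskip\noindent
\emph{Step 1: many transactions are tangled.}
Cut the classes of an optimal coloring of $G_0[Y]$ into \emph{packs} of exactly $m$
transactions, discarding the remainders. The packs cover at least half of $Y$. Fix
a pack. Its sets $W'(T)$ are disjoint from each other and from all its sets
$R'(U)$.

Reveal $h$ on the $mw$ selected writes, one at a time. By \eqref{eq:q} and
$\theta<1$ we have $mw=O(rL)=o(s)$. The probability that at least $mw/8$ of these
addresses repeat an earlier value is at most $2^{mw}(mw/s)^{mw/8}\le e^{-m}$.
Outside this event, at most $mw/4$ of them share their value with another one. So
at least $m/2$ members $T$ have a set $O_T\subseteq h(W'(T))$ of at least $w/2$
resources, with the sets $O_T$ pairwise disjoint.

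Now reveal $h$ on the reads. For each of these members, at least $j$ addresses of
$R'(T)$ land in $O_T$ with probability at least
\[
\binom{\lambda}{j}\Bigl(\frac w{2s}\Bigr)^j\Bigl(1-\frac w{2s}\Bigr)^{\lambda}
\ge\frac12\Bigl(\frac q{2j}\Bigr)^j .
\]
These events are increasing and concern disjoint sets of bins. By the second
Chernoff bound, the pack has $\Omega(mq^j)$ tangled members, except with
probability $e^{-\Omega(CL)}$. So $Y$ has $\Omega(|Y|q^j)$ tangled members w.h.p.

\smallskip\noindent
\emph{Step 2: few tangled transactions can run together.}
Fix $I\subseteq Y$ of size $k\ge2$, independent in $G_0$. We bound the probability
that \eqref{eq:spread} holds, all members of $I$ are tangled, and $I$ is independent
in $G_h$. Condition on the images $h(W'(T))$, $T\in I$. We may assume that they are
disjoint and have sizes in $[w/\kappa,w]$; in particular $kw/\kappa\le s$.

The union of the sets $R'(T)$, $T\in I$, has some size $u\le N$, and its hash values
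are still independent and uniform. Let $u_T$ count the addresses that belong to
$R'(T)$ and to no other of these sets, so that $\sum_T u_T\le u$. Each $T$ needs
$j$ addresses of $R'(T)$ in $h(W'(T))$. They must be among these $u_T$ addresses,
or else $T$ conflicts with another member of $I$. Each of the other $u-jk$
addresses is read by some member, and must avoid the images of the other $k-1$
members. Put $z=uw/s$. Using $\prod_Tu_T\le(u/k)^k$, the probability is at most
\[
\prod_{T\in I}\Bigl(\frac{u_Tw}{s}\Bigr)^j\cdot
\exp\Bigl(-(u-jk)\frac{(k-1)w}{\kappa s}\Bigr)
\le\Bigl[\Bigl(\frac{ez}{k}\Bigr)^je^{-z/(2\kappa)}\Bigr]^k .
\]
We have $z^je^{-z/(2\kappa)}\le\min\{z,2\kappa j\}^j\le(2\kappa jy)^j$. Summing over
at most $(e|Y|/k)^k$ sets $I$ gives $\bigl(O(|Y|y^j/k^{j+1})\bigr)^k$. This is at
most $e^{-k}$ for
\[
k=\bigl\lceil C'\bigl(L+(|Y|y^j)^{1/(j+1)}\bigr)\bigr\rceil
\]
and a large constant $C'$. So w.h.p.\ no color class of $G_h[Y]$ contains $k$
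tangled transactions.

The two steps together give
\[
\chi=\Omega(|Y|q^j/k)
=\Omega\Bigl(\min\bigl\{|Y|q^j/L,\ (\Delta q^j)^{j/(j+1)}\bigr\}\Bigr),
\]
which implies \eqref{eq:goal}. \qed
\end{proof}

A writer may conflict with very many readers even when the optimal makespan is
small. We therefore bound average degrees instead of the maximum degree.

\begin{lemma}\label{lem:sparse}
Let $X=A_\tau^w$ be a light subgroup and $\chi=\chi(G_h[X])$. W.h.p., every
subgraph of $G_h[X]$ has average degree $O(rL^3\chi)$.
\end{lemma}

\begin{proof}
It suffices to orient $G_h[X]$ with out-degrees $O(rL^3\chi)$. Since $X$ is light
and $s^{1/3}\le r\le s$, we have $w\le r$, $w\le\sqrt s$ and $s/w\ge2r$. Split $X$
into $X_1,X_2,X_3$ according to whether $|R(T)|<r$, $r\le|R(T)|\le s/w$, or
$|R(T)|>s/w$.

Suppose that $X_2\cup X_3$ is nonempty. Any of its members has at least
$\beta_0\omega$ writes (for $b=1$, because $\omega=1$), so $w>\beta_0\omega/2$. As
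$X$ is light, \eqref{eq:birthday} is strict. The case $j=0$ of \eqref{eq:self} is
strict because $\theta<\nu$. So \eqref{eq:self} is an equality for some $j\ge1$,
and Lemma~\ref{lem:self} is available. With $Y=X_3$ and
$\lambda=\lfloor s/w\rfloor$ it gives
\begin{equation}\label{eq:X3}
|X_3|=O(rL\chi).
\end{equation}

By a \emph{read} we now mean a pair $(T,a)$ with $a\in R(T)$. Consider any set of
$M'$ reads of $X_2$, chosen independently of $h$, that involves $N'$ addresses and
contains at least $r$ reads of every transaction it involves. Classify these
transactions by their number of reads in the set, using the $O(L)$ ranges
$[\lambda,2\lambda)$ with $\lambda=2^i\lceil r\rceil$. Some class $Y$ has
$|Y|\lambda=\Omega(M'/L)$, so Lemma~\ref{lem:self} gives w.h.p.
\begin{equation}\label{eq:dense}
\min\{s^\nu,\ wM'\max\{1/N',w/s\}\}=O(rL^2\chi).
\end{equation}

We next charge the reads of $X_1\cup X_2$, without looking at $h$. The reads of
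$X_1$ are charged to their transactions. The reads of $X_2$ are removed by
repeating the following step. If some transaction has a positive number of
remaining reads smaller than $r$, remove them and charge them to the transaction.
Otherwise take an address with the least positive number of remaining reads, remove
them, and charge them to the address.

Every transaction is charged fewer than $r$ reads. Let $\rho$ be the largest charge
of an address, and let $M$ be the total number of reads of $X_2$. Just before the
charge $\rho$ was made, the remaining reads had $M'/N'\ge\rho$ and met the
hypothesis of \eqref{eq:dense}. Applying \eqref{eq:dense} to them, and also to all
reads of $X_2$, we get
\begin{equation}\label{eq:charges}
\min\{s^\nu,w\rho\}=O(rL^2\chi),\qquad \min\{s^\nu,wM/s\}=O(rL^2\chi).
\end{equation}
(If $X_2$ is empty, take $\rho=M=0$.) By the first Chernoff bound, w.h.p.\ the
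addresses mapped to any one resource have total charge $O(M/s+\rho L)$.

Orient each edge that meets $X_3$ toward an endpoint in $X_3$. For every other edge
fix a cause: one endpoint $T$ writes a resource that the other endpoint $U$
accesses through an address $a$. If $U$ writes $a$, or the read $(U,a)$ is charged
to $U$, orient the edge out of $U$. The writers of a resource form a clique, so at
most $\chi$ of them are in $X$. Thus $U$ gets at most $(2w+r)\chi\le3r\chi$ such
edges. Otherwise $(U,a)$ is charged to $a$, and we orient the edge out of $T$,
which writes fewer than $2w$ resources. Every out-degree is now at most
\[
\min\bigl\{s^\nu,\ |X_3|+3r\chi+O(wM/s+w\rho L)\bigr\}.
\]
This is $O(rL^3\chi)$ by \eqref{eq:X3} and \eqref{eq:charges}. \qed
\end{proof}

\begin{lemma}\label{lem:light}
W.h.p., a light subgroup is current for $O(rL^4\opt_h)$ steps.
\end{lemma}

\begin{proof}
Let $X=A_\tau^w$ be nonempty, and let $d=O(rL^3\chi)$ be the bound of
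Lemma~\ref{lem:sparse}. Consider a round that starts with $X$ current and $m$ of
its members pending. A member with $d_T$ pending neighbors in $X$ commits with
probability at least $1/(d_T+1)$. By convexity, at least $m/(d+1)$ members commit
in expectation. After $K$ such rounds, the expected number still pending is at most
$ne^{-K/(d+1)}$. So $O(rL^4\chi)$ rounds suffice w.h.p.

In an optimal schedule, the half-open execution interval of each member of $X$
contains a multiple of $\tau$. Members whose intervals contain the same multiple do
not conflict. Hence $\chi\le\lceil\opt_h/\tau\rceil\le2\,\opt_h/\tau$. A round has
$2\tau$ steps, and the lemma follows. \qed
\end{proof}

\begin{theorem}[Competitive Ratio of {\sf Write-Grouped}]\label{thm:upper}
On every $(\nu,b)$-workload, Algorithm {\sf Write-Grouped} has makespan
$O(s^{\theta(\nu,b)}\log^6s)\cdot\opt_h$, with high probability over the fully
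random hash function $h$ and the ranks.
\end{theorem}

\begin{proof}
We may assume $\theta<\nu$. Let $\tau_{\max}\le\opt_h$ be the longest duration. By
Lemma~\ref{lem:heavy}, an optimal schedule runs $O(rL)$ members of heavy subgroups
at a time, so their total duration is $O(rL\,\opt_h)$. The subgroups with
$2\tau\le\tau_{\max}/n$ have total duration at most $\tau_{\max}$. By
\eqref{eq:serial}, these two kinds of subgroups are current for $O(rL\,\opt_h)$
steps in all.

The remaining nonempty subgroups are light and involve $O(L)$ values of $\tau$ and
$O(L)$ values of $w$. By Lemma~\ref{lem:light} they take $O(rL^6\opt_h)$ steps.
After that, the read-only transactions commit within $\tau_{\max}$ steps. \qed
\end{proof}

The two extreme values of $b$ give the following statements.

\begin{corollary}[Balanced Workloads]
Under fully random hashing, {\sf Write-Grouped} is $O(s^{1/3}\log^6s)$-competitive
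w.h.p.\ on balanced workloads with $n\le s^\nu$, for every constant $\nu$.
\end{corollary}

\begin{corollary}[Unrestricted Workloads]
Under fully random hashing, {\sf Write-Grouped} is $O(s^\theta\log^6s)$-competitive
w.h.p.\ on all workloads with $n\le s^\nu$, where
$\theta=\min_{j\ge0}(\nu+j^2)/(j^2+j+1)<1$.
\end{corollary}

\section{Hardness of Hashed Transaction Scheduling}\label{sec:hard}

As in \cite{SB}, we reduce from graph coloring. For every $\delta>0$ it is
{\sf NP}-hard to approximate the chromatic number of a $t$-vertex graph within
$t^{1-\delta}$; this is Zuckerman's derandomization \cite{Z} of a theorem of Feige
and Kilian \cite{FK}. The new difficulty is that the workload must be built before
$h$ is known, and a good coloring must still give a good schedule afterwards.

Let $\nu,b$ be rational and fix a rational $\delta\in(0,\theta)$. In this section
constants may also depend on $\delta$. Given a graph $G=(V,E)$ with a large number
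$t$ of vertices, let $s=\lceil t^{1/(\theta-\delta)}\rceil$, so that
$t\le rs^{-\delta}\le2t$. Put
\[
w=\lceil\omega\rceil,\qquad \gamma=\lfloor s^\nu/r\rfloor,\qquad
J=\lceil4/\delta\rceil,
\]
and fix an integer $d>8\nu J^2/\delta$. For $1\le j\le J$, let
$g_j=\lceil\gamma^{1/(jd)}\rceil$ and let $Q_j$ be the grid $\{1,\dots,g_j\}^d$.
Then $\gamma\le|Q_j|^j=O(\gamma)$.

A \emph{label} is a vector $(c_{j,i})_{1\le i\le j\le J}$ with entries in
$\{0,\dots,dg_1^2\}$. The number $M$ of labels is at most
$(4ds^{2\nu/d}+1)^{J^2}\le s^{\delta/4}$. Together with \eqref{eq:birthday}, this
gives
\begin{equation}\label{eq:small}
tw^2M^2/s\le4s^{-\delta/2},\qquad twM^2/s\le p.
\end{equation}

\paragraph{The workload.}
The addresses are the triples $(v,l,c)$, where $v\in V$, $l\in\{1,\dots,w\}$ is a
\emph{lane}, and $c$ is a label. The \emph{block} $B_v$ consists of the $wM$
addresses with first entry $v$. Each vertex \emph{owns} $\gamma$ transactions of
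unit duration, numbered $1,\dots,\gamma$. We make the following choices
independently and uniformly:
\begin{itemize}
\item a \emph{position} $\phi_j(v)\in Q_j$, for each vertex $v$ and each $j\le J$;
\item a lane $l(T)$, for each transaction $T$;
\item an \emph{anchor} $a_{j,i}(T)\in Q_j$, for each $T$ and all
$1\le i\le j\le J$.
\end{itemize}
A transaction $T$ owned by $u$ writes all of $B_u$. For each neighbor $v$ of $u$ it
reads one address of $B_v$, namely
\begin{equation}\label{eq:read}
(v,l(T),c)\quad\text{with}\quad c_{j,i}=\|\phi_j(v)-a_{j,i}(T)\|_2^2 .
\end{equation}
There are $t\gamma\le s^\nu$ transactions. Since $t\le r\le s^b\omega$, the fraction
of writes in each is at least $wM/(wM+t)\ge s^{-b}/2$. So this is a
$(\nu,b)$-workload with $\beta_0=1/2$, and it is built in time polynomial in $t$.
Two transactions are adjacent in $G_0$ exactly when their owners are equal or
adjacent.

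\begin{lemma}\label{lem:decode}
A schedule of makespan $S$ yields, in polynomial time, a coloring of $G$ with at
most $(S/\gamma)\ln t+1$ colors.
\end{lemma}

\begin{proof}
The owners of the transactions that commit in one step form an independent set, and
each vertex occurs in $\gamma$ steps. So for any set of uncolored vertices, some
step covers a $\gamma/S$ fraction of it. Choose such steps greedily, using one color
for each. \qed
\end{proof}

For the converse we describe the false conflicts. A \emph{partner} of $u$ is an
address $x\notin B_u$ with $h(x)\in h(B_u)$. Let $H$ be the graph on $V$ in which
distinct $u,v$ are adjacent when $h(B_u)$ meets $h(B_v)$. The degree of $u$ in $H$
is at most its number of partners.

Fix an order on the addresses. For a transaction $T$, let $x_1(T),\dots,x_j(T)$ be
the partners of its owner that lie in lane $l(T)$, in this order, and write
$j=j(T)$. If $1\le j\le J$, let $y_i(T)=\phi_j(v)$, where $B_v$ is the block of
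$x_i(T)$. The \emph{cell} $(l,j,i,y)$ is the set of transactions with $l(T)=l$,
$j(T)=j$ and $y_i(T)=y$. A transaction lies in at most $J$ cells, and the cells do
not depend on the anchors. The next lemma, proved in the appendix, is where all the
inequalities \eqref{eq:self} with $1\le j\le J$ are needed.

\begin{lemma}\label{lem:cells}
With probability $1-o(1)$, every vertex has at most $J$ partners and every cell has
$O(\gamma L)$ members.
\end{lemma}

Assume that this event holds. We give each transaction $T$ a \emph{key}. If
$j(T)=0$, the key is the pair consisting of $0$ and the number of $T$ among the
transactions of its owner. Otherwise let $j=j(T)$. For $i\le j$ write $y_i=y_i(T)$
and $a_i=a_{j,i}(T)$, and let $c_i$ be the $(j,i)$ entry of the label of $x_i(T)$.
Put
\[
e_i=\|y_i-a_i\|^2,\qquad
z_i=\begin{cases}a_i+y_i&\text{if }c_i\ge e_i,\\
2a_i-y_i&\text{if }c_i<e_i.\end{cases}
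\]
The key of $T$ is $\bigl(j,(c_i,e_i,z_i)_{i\le j}\bigr)$. Each $z_i$ has at most
$3^d|Q_j|$ possible values, so there are $O(\gamma M^2)$ keys in all.

\begin{lemma}\label{lem:sphere}
If $T$ and $U$ have the same key and $U$ reads $x_i(T)$, then $T$ and $U$ lie in a
common cell.
\end{lemma}

\begin{proof}
They have the same $j$. They also have the same lane, because $U$ reads only in
lane $l(U)$. Drop the index $i$, and let $y,a$ belong to $T$ and $y',a'$ to $U$. The
vectors $f=y-a$ and $f'=y'-a'$ both have squared length $e$. Since $U$ reads
$x_i(T)$, rule \eqref{eq:read} gives $\|y-a'\|^2=c$.

If $c<e$, then $2a-y=2a'-y'$, so $y-a'=2f-f'$. This vector has length at least
$\sqrt e$, a contradiction. Hence $c\ge e$ and $a+y=a'+y'$, so $y-a'=(f+f')/2$. By
strict convexity, this vector has length at least $\sqrt e$ only if $f=f'$.
Together with $a+y=a'+y'$, this gives $y=y'$. \qed
\end{proof}

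\begin{lemma}\label{lem:complete}
With probability $1-o(1)$ over $h$ and the construction,
$\opt_h\le s^\delta\gamma\,\chi(G)$.
\end{lemma}

\begin{proof}
Fix $h$, the positions and the lanes so that the event of Lemma~\ref{lem:cells}
holds. The key of a transaction now depends only on its own anchors, so the keys
are independent. A key with $j\ge1$ determines the anchors $a_1,\dots,a_j$, and
therefore has probability at most $|Q_j|^{-j}\le1/\gamma$. By the Chernoff bound,
w.h.p.\ every key occurs $O(L)$ times in every cell, and $O(L)$ times among the
transactions of every owner. For keys with $j=0$ this holds by definition.

Say that a set of lanes \emph{isolates} $T$ if it contains $l(T)$, but no other lane
in which the owner of $T$ has a partner. A uniformly random set isolates $T$ with
probability at least $2^{-J-1}$. Hence there is a family of $O(L)$ sets in which
every $T$ has an isolating set $\sigma(T)$.

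Color $G$ with $\chi(G)$ colors and $H$ with $J+1$ colors. Classify the transactions
by the two colors of the owner, the set $\sigma(T)$, and the key. This makes
$O(\chi(G)L\gamma M^2)$ classes.

Let $T$ and $U$ be conflicting members of a class, with distinct owners $u$ and
$u'$. These owners are adjacent neither in $G$ nor in $H$. By symmetry, assume that
$U$ accesses an address $x$ with $h(x)\in h(B_u)$. The access is a read, because
$uu'$ is not an edge of $H$. Also $x\notin B_u$, because $uu'$ is not an edge of
$G$. So $x$ is a partner of $u$ in the lane $l(U)\in\sigma(U)=\sigma(T)$. Isolation
forces $l(U)=l(T)$, and thus $x=x_i(T)$ for some $i$. By Lemma~\ref{lem:sphere}, $T$
and $U$ share a cell.

Within a class, then, conflicting transactions share an owner or a cell. Each class
therefore induces a subgraph of $G_h$ of maximum degree $O(L)$, and can be
scheduled in $O(L)$ steps. The total is
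$O(\chi(G)\gamma M^2L^2)\le s^\delta\gamma\,\chi(G)$. \qed
\end{proof}

\begin{theorem}[Approximation Hardness under Hashing]\label{thm:lower}
Let $\nu>0$ and $b\in[0,1]$ be rational, and let $\epsilon>0$. Consider a randomized
algorithm that is given a workload and the hash values of its addresses, and runs
in time polynomial in $s$ and the input length. Suppose that for all large $s$ and
every $(\nu,b)$-workload with unit durations and $\beta_0=1/2$, it finds a schedule
of makespan at most $s^{\theta(\nu,b)-\epsilon}\opt_h$ with probability at least
$1/2$ over $h$ and its coins. Then {\sf NP$\subseteq$BPP}.
\end{theorem}

\begin{proof}
We may assume $\epsilon<\theta$. Take a rational $\delta\in(0,\epsilon/4]$. Given
$G$, build the workload, sample $h$, and run the algorithm. By
Lemmas~\ref{lem:decode} and~\ref{lem:complete}, with probability at least
$1/2-o(1)$ we obtain a coloring with at most
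\[
s^{\theta-3\delta}\chi(G)\ln t+1\le2t^{1-2\delta}\chi(G)\ln t+1
\le t^{1-\delta}\chi(G)
\]
colors. Here we used $s^{\theta-\delta}\le2t$ and $s\ge t$. Repeating and keeping
the best proper coloring approximates $\chi(G)$ within $t^{1-\delta}$ with bounded
error. This task is {\sf NP}-hard \cite{Z}. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For polynomially many transactions with fixed address sets and a fully random hash
function, the best exponent of the competitive ratio achievable in polynomial time
is $\theta(\nu,b)$, for rational parameters and unless {\sf NP$\subseteq$BPP}. A
greedy manager attains this exponent without knowing the conflicts. Balance still
helps under hashing, but it is no longer needed for a sublinear ratio.

Full randomness is an idealization, and real lock tables use much simpler
functions. It remains open which practical hash families give the same exponent.
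We have not tried to optimize the factor $\log^6s$. Our proofs also leave open the
case of transactions that choose new addresses after an abort, and may thereby
learn about $h$.

\appendix
\section{Proofs of Section \ref{sec:hard}}

\noindent{\bf Proof of Lemma \ref{lem:cells}:}
\begin{proof}
The set of addresses does not depend on the random choices of the construction, and
$h$ is independent of these choices. So we may reveal $h$ first, then the
positions, and then the lanes.

\emph{Partners.} Fix $u$ and condition on $h(B_u)$. Each of the at most $twM$ other
addresses is a partner of $u$ independently, with probability at most $wM/s$. By
\eqref{eq:small}, $u$ has more than $J$ partners with probability at most
$(4s^{-\delta/2})^{J+1}=O(s^{-2})$. Since $t\le s$, with probability $1-o(1)$ no
vertex has more than $J$ partners. Call this event $F$. It implies that $H$ has
maximum degree at most $J$.

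\emph{Partners in one lane.} For $1\le j\le J$, let $V_{l,j}$ be the set of vertices
with exactly $j$ partners in lane $l$, and let $m=\lceil e^2rp^j+2L\rceil$. Suppose
that $F$ holds and $|V_{l,j}|\ge(J^2+1)m$. Then $V_{l,j}$ contains $m$ vertices at
pairwise distance at least three in $H$. Their $jm$ partners in lane $l$ are
distinct and lie outside their $m$ blocks.

For a fixed set of $m$ vertices, condition on the images of their blocks. A lane
has $tM$ addresses, so by \eqref{eq:small} such partners exist with probability at
most $(tM\cdot wM/s)^{jm}\le p^{jm}$. Summing over the sets of $m$ vertices gives at
most $(etp^j/m)^m\le e^{-m}\le s^{-2}$. There are $O(s)$ pairs $(l,j)$. Moreover,
\eqref{eq:self} gives
\[
rp^j\le\omega\,(s^\nu/r)^{1/j}\le w\,(2\gamma)^{1/j}\le2w|Q_j|.
\]
So with probability $1-o(1)$, $F$ holds and $|V_{l,j}|=O(w|Q_j|+L)$ for all $l$ and
$j$. Fix such an $h$.

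\emph{Cells.} Fix $(l,j,i,y)$. For $u\in V_{l,j}$, let $v(u)$ be the vertex whose
block contains the $i$-th partner of $u$ in lane $l$. There are $O(w|Q_j|+L)$
distinct vertices $v(u)$, and their positions $\phi_j$ are independent and uniform
in $Q_j$. So w.h.p.\ $O(w+L)$ of them have position $y$. As $v(u)$ is adjacent to
$u$ in $H$, each of them arises from at most $J$ vertices $u$.

These vertices $u$ own $O((w+L)\gamma)$ transactions, and the cell consists of those
that choose lane $l$. Each does so independently with probability $1/w$. Hence the
cell has $O(\gamma L)$ members w.h.p. A union bound over the polynomially many cells
completes the proof. \qed
\end{proof}

\end{document}
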